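# A CHARACTERIZATION OF THE STRICT ALGEBRAIC MAXIMIZATION SCHEMES WHICH ARISE FROM FINITELY MANY HIDDEN STATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper proves a converse to the principle by which Baum, Petrie, Soules and Weiss [3] maximize the likelihood of a hidden Markov chain. They pass from finitely many hidden states to an auxiliary function. We start from an auxiliary function and ask whether finitely many hidden states lie behind it. We give a necessary and sufficient condition when the scheme is algebraic and strict on a compact domain, in the senses defined in Section 2.

Let $X$ be a finite set and let $p(x,\lambda)>0$ for $x\in X$ and $\lambda$ in a parameter set $\Lambda$. Put
$$P(\lambda)=\sum_x p(x,\lambda),\qquad Q(\lambda,\mu)=\sum_x p(x,\lambda)\log p(x,\mu).$$
The argument of [3] shows that $S(\lambda,\mu)=Q(\lambda,\mu)/P(\lambda)$ satisfies
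$$\log P(\mu)-\log P(\lambda)\ \ge\ S(\lambda,\mu)-S(\lambda,\lambda).\tag{1}$$
Hence moving from $\lambda$ to a maximizer of $S(\lambda,\cdot)$ cannot decrease $P$.

Call any pair $(P,S)$ with $P>0$ which satisfies (1) a *scheme*. Call it *finite-state* if some finite family $p$ as above has sum $P$ and makes $Q(\lambda,\mu)/P(\lambda)-S(\lambda,\mu)$ independent of $\mu$. No regularity is asked of $p$. The paths of a hidden chain give such a family. Conversely, every such family comes from a chain run for one step, with uniform transitions and with output density $|X|p(x,\lambda)$ at the observed point.

Iterations derived from hidden variables are now called EM algorithms [8], and those derived from (1) alone are called MM algorithms [14]. Meng [16], [17] asked how one can tell whether a given auxiliary function has an EM construction. He treated linear auxiliary functions by means of Laplace transforms. Caron and Doucet [6] found continuous hidden variables for the Bradley–Terry iterations, and Wu and Lange [22] describe several algorithms for which none were known. For finite $X$ the classical examples are the polynomials with nonnegative coefficients of Baum and Eagon [2]. The closest general result is Lê's embedding theorem [15]. On a compact manifold it gives a finite family whose relative entropy agrees with a prescribed divergence to third order along the diagonal. Our question requires equality at all pairs of points.

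Finite-state schemes are more plentiful than the polynomial examples suggest, because factors can cancel from $Q$. Let $0<\lambda<1$, $\bar\lambda=1-\lambda$, $w=1+\lambda$, and take for the $p(x,\lambda)$ the nine terms of the product
$$P(\lambda)=\frac1w=\frac1w\Big(\frac{w^2}4+\frac{w\bar\lambda}2+\frac{\bar\lambda^2}4\Big)\Big(\bar\lambda+\frac{2\lambda^2}w+\frac{\lambda\bar\lambda}w\Big).$$
The posterior mean of the exponent of $w$ is $-1+w-\lambda=0$. So $\log(1+\mu)$ disappears from $Q$, and
$$S(\lambda,\mu)=\frac{\lambda(1+3\lambda)}{1+\lambda}\log\mu+\frac{(1-\lambda)(2+3\lambda)}{1+\lambda}\log(1-\mu).$$
This has the usual Baum–Welch form, although $P$ is not a polynomial.

Theorem 2.1 is the main result. It says that a strict algebraic scheme is finite-state exactly when the difference of the two sides of (1), as a function of $\mu$, is built from the logarithms of finitely many fixed algebraic functions. No further positivity condition is needed. Section 3 proves necessity, by showing that any finite model of an algebraic scheme has algebraic posterior probabilities. Section 4 proves the central representation theorem, and Section 5 completes the proof. In Section 6 we apply it to the extended Baum–Welch transformation [10] of a rational function whose numerator and denominator are positive on the closed parameter set. That scheme is finite-state for every constant above the least one for which (1) holds. We also obtain an exact representation theorem for geometric programming and show that strictness cannot be omitted.

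**2. The gap of a scheme.** The *gap* of $(P,S)$ is the nonnegative function
$$D(\lambda,\mu)=\log P(\mu)-\log P(\lambda)-S(\lambda,\mu)+S(\lambda,\lambda).$$
For a finite family $k=(k_x)$ of positive functions with sum 1, write
$$D[k](\lambda,\mu)=\sum_x k_x(\lambda)\log\frac{k_x(\lambda)}{k_x(\mu)}.$$
The substitution $p(x,\cdot)=Pk_x$ shows that *a scheme is finite-state if and only if its gap is some $D[k]$.*

A *Nash* manifold or function is one which is both real analytic and semialgebraic. On a connected open semialgebraic subset of $\mathbb R^d$, the Nash functions are the analytic functions that are algebraic over the polynomials ([4], Chapter 8).

A *domain* consists of a connected Nash manifold $M\subset\mathbb R^N$ of dimension $d\ge1$ and Nash functions $v_1,\dots,v_b$ on $M$, where $b=0$ is allowed. We require that $K=\{\text{all }v_i\ge0\}$ be compact, that $\Lambda=\{\text{all }v_i>0\}$ be nonempty, connected and dense in $K$, and that:

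(a) each $v_i$ vanishes at some point of $K$ where the others are positive;

(b) near each $z\in K$, the common zero set of the $v_i$ that vanish at $z$ is a submanifold, whose tangent space at $z$ is the common kernel of their differentials.

Examples are the stochastic matrices of a given size, all polytopes, balls, and all compact connected Nash manifolds of positive dimension.

A scheme on $\Lambda$ is *algebraic* if its gap has the form
$$D(\lambda,\mu)=\sum_{i=1}^b r_i(\lambda)v_i(\lambda)\log\frac{v_i(\lambda)}{v_i(\mu)}+G(\lambda,\mu),\tag{2}$$
where the $r_i$ are Nash on $M$, and the gradient $\nabla_\mu G$ exists and extends to a Nash map on $M\times M$. The function $G$ itself may be transcendental.

Put $\kappa(s,t)=s\log(s/t)-s+t$. The scheme is *strict* if for some $\varepsilon>0$
$$D(\lambda,\mu)\ \ge\ \varepsilon\Big(|\lambda-\mu|^2+\sum_{i=1}^b\kappa\big(v_i(\lambda),v_i(\mu)\big)\Big)\quad\text{on }\Lambda\times\Lambda.\tag{3}$$
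For stochastic matrices, (3) says that $D$ is at least a positive multiple of $\sum\lambda_{ij}\log(\lambda_{ij}/\mu_{ij})$. When $b=0$ and $D$ is smooth, it says that $\lambda$ is the only zero of $D(\lambda,\cdot)$ and is nondegenerate.

THEOREM 2.1. *For a strict algebraic scheme on a domain, the following are equivalent.*

(i) *The scheme is finite-state.*

(ii) *There are finitely many positive Nash functions $u_j$ on $\Lambda$ such that every $D(\lambda,\cdot)$ is a real linear combination of $1$ and the $\log u_j$.*

(iii) *$D=D[k]$ for a finite family in which each $k_x$ is a monomial in $v_1,\dots,v_b$ times a function that is Nash and positive near $K$.*

**3. Rigidity of finite models.** Neither compactness nor strictness is needed in this section. The use of abstract derivations follows Ax [1].

THEOREM 3.1. *Let $\Lambda$ be a connected Nash manifold, and let $k$ be any finite family of positive functions on $\Lambda$ with sum 1. Suppose that, for each $\lambda$, the function $D[k](\lambda,\cdot)$ is differentiable and has a Nash gradient. Then every $k_x$ is a Nash function.*

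PROOF. Let $A\subset\mathbb R^X$ be the span of the vectors $k(\lambda)$, and let $\Pi$ be the orthogonal projection on $A$. Logarithms and quotients of vectors are taken coordinatewise. Since
$$k(\lambda)\cdot\log k(\mu)=k(\lambda)\cdot\log k(\lambda)-D[k](\lambda,\mu),$$
the map $\mu\mapsto\Pi\log k(\mu)$ is analytic and has Nash derivatives. On the positive vectors of $A$, the map $y\mapsto\Pi\log y$ is the gradient of $\sum(y_x\log y_x-y_x)$, whose Hessian is positive definite. It is therefore injective with an analytic inverse. Hence $k$ is analytic, and its values on any nonempty open set span $A$.

Work in a connected Nash chart, with partial derivatives $\partial_i$. Let $\mathbb M$ be the field of quotients of real analytic functions there, and let $\mathbb K$ be the subfield of elements algebraic over the polynomials. The $\partial_i$ preserve $\mathbb K$. For each element of $\mathbb M\setminus\mathbb K$, some derivation of $\mathbb M$ vanishes on $\mathbb K$ but not on that element. So it suffices to show that $\delta k=0$ for every derivation $\delta$ of $\mathbb M$ which vanishes on $\mathbb K$.

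Put $\eta^\delta=\Pi(\delta k/k)$. Since $\Pi k=k$,
$$k\cdot\eta^\delta=\delta\sum_x k_x=0.$$
The commutator $[\partial_i,\delta]$ is again a derivation vanishing on $\mathbb K$. The entries of $\Pi(\partial_ik/k)$ lie in $\mathbb K$, so
$$\partial_i\eta^\delta=\eta^{[\partial_i,\delta]}+\delta\,\Pi(\partial_ik/k)=\eta^{[\partial_i,\delta]}.$$
By induction, $k\cdot\partial^\alpha\eta^\delta=0$ for every multi-index $\alpha$.

Take a ball on which $\eta^\delta$ is analytic. For $\lambda$ in the ball, the function $\mu\mapsto k(\lambda)\cdot\eta^\delta(\mu)$ has zero Taylor series at $\lambda$, so it vanishes on the ball. Thus $\eta^\delta(\mu)$ both lies in $A$ and is orthogonal to $A$, and $\eta^\delta=0$. Finally $\delta k=\Pi\,\delta k$, so
$$\sum_x(\delta k_x)^2/k_x=\delta k\cdot\eta^\delta=0.$$
The $\delta k_x$ are real meromorphic functions and $k_x>0$. Hence $\delta k=0$. ∎

COROLLARY 3.1. *On a connected Nash manifold, suppose that each $D(\lambda,\cdot)$ is a Nash function plus a linear combination of logarithms of positive Nash functions. If the Nash term is nonconstant for some $\lambda$, the scheme is not finite-state.*

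PROOF. Otherwise, by Theorem 3.1, a nonconstant Nash function $g$ satisfies $dg=\sum\gamma_j\,du_j/u_j$ with constants $\gamma_j$ and Nash functions $u_j>0$. Restrict to a Nash arc on which $g$ is nonconstant, and pass to a compact Riemann surface on which all these functions are meromorphic. There $dg$ has a pole of order at least two, while the right side has only simple poles. ∎

This excludes the gap $|\lambda-\mu|^2$. It also bears on the Cauchy location problem, which [3] singles out as an obstacle. There $P=\prod_t u_t^{-1}$ with $u_t(\lambda)=1+(y_t-\lambda)^2$, and the familiar reweighted mean maximizes $S(\lambda,\mu)=-\sum_t u_t(\mu)/u_t(\lambda)$. This $S$ comes from the continuous family $p(x,\lambda)=\exp(-\sum x_tu_t(\lambda))$, $x_t>0$. By the corollary it comes from no finite family, even on a short interval.

**4. A representation theorem.** Let $\Sigma$ be the probability simplex in $\mathbb R^n$, with coordinates $v_1,\dots,v_n$. Let $V$ be the zero set of $F_0=\sum v_i-1$ and of homogeneous polynomials $F_1,\dots,F_e$. Assume that $V$ is a $d$-dimensional manifold whose normal spaces are spanned by the $\nabla F_l$. A domain is in *standard position* if $M$ is open in such a $V$, $K=V\cap\Sigma$, the defining functions are the first $b$ coordinates, and the other coordinates are positive on $K$. We assume this throughout the section.

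Let $R$ be the ring of functions on $K$ which are quotients of polynomials with denominator positive on $K$. Let $R_+$ be the set of its strictly positive elements. An *atom* is a product $v^\alpha u$, where $v^\alpha$ is a monomial and $u\in R_+$. A *model* is a finite family of atoms with sum 1. Let $\mathcal C$ be the set of all $D[k]$ with $k$ a model. It contains
$$H(\lambda,\mu)=\sum_{i=1}^n\lambda_i\log(\lambda_i/\mu_i).$$

For an atom $f$ put $L(f)(\lambda,\mu)=\log(f(\lambda)/f(\mu))$. Elements of $R$ multiply functions of $(\lambda,\mu)$ through the *first* variable. For $r\in R^n$ put $\langle r\rangle=\sum r_iv_iL(v_i)$. Let $\mathcal E$ be the $R$-module of functions on $\Lambda\times\Lambda$ given by finite sums
$$E=\langle r\rangle+\sum_j a_jL(u_j),\qquad r\in R^n,\ a_j\in R,\ u_j\in R_+.\tag{4}$$
It contains $fL(f)$ for every atom $f$, and hence contains $\mathcal C$.

THEOREM 4.1. *For a domain in standard position, if $D\in\mathcal E$ and $D\ge\varepsilon H$ for some $\varepsilon>0$, then $D\in\mathcal C$.*

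We first show that $H$ is an order unit for $\mathcal C$, and then examine the extreme positive functionals. This plan is taken from work on positive polynomials; see Handelman [11] and Burgdorf, Scheiderer and Schweighofer [5].

LEMMA 4.1. *$\mathcal C$ is a convex cone. If $k$ is a model, $D_x\in\mathcal C$ and $\varepsilon>0$, then $\varepsilon D[k]+\sum_xk_xD_x\in\mathcal C$.*

PROOF. If $D_x=D[k^x]$, the products $k_xk^x_y$ form a model, and its relative entropy is
$$D[k]+\sum_xk_xD_x.\tag{5}$$
Taking all $D_x$ equal shows that $\mathcal C$ is closed under addition. Taking $k=(c,1-c)$ constant and $D_2=0$ shows that it is closed under multiplication by $c\in(0,1)$. So it is a convex cone. Now apply (5) to the $D_x/\varepsilon$ and multiply by $\varepsilon$. ∎

Pólya's theorem ([12], Section 2.24) says that a homogeneous polynomial which is positive on $\Sigma$ has positive coefficients after multiplication by any high enough power of $\sum v_i$. If a polynomial $q$ is positive on $K$, then $q+C\sum F_l^2$ is positive on $\Sigma$ for large $C$. Therefore *$q$ agrees on $K$ with a homogeneous polynomial with positive coefficients, of any sufficiently large degree.* The next proof uses this as Mossel and Peres [18] do in simulating one coin by another.

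LEMMA 4.2. *For every model $k$ there is a $C>0$ with $CH-D[k]\in\mathcal C$.*

PROOF. The terms of $(\sum v_i)^m$ form a model with relative entropy $mH$. Lemma 4.1 for this model, together with Pólya's theorem, gives
$$H+qD\in\mathcal C\quad\text{for }D\in\mathcal C\text{ and any polynomial }q>0\text{ on }K.\tag{6}$$

Write $k_x=v^{\gamma_x}u_x$, and choose a polynomial $q>0$ on $K$ which clears the denominators of the $u_x$. For large $m$, each $qk_x$ agrees on $K$ with a homogeneous polynomial $q_x$ of degree $m$, equal to $v^{\gamma_x}$ times one with positive coefficients. After scaling $q$ down, $q_*=(\sum v_i)^m-\sum q_x$ also has positive coefficients. The $q_x$ and $q_*$ form a model $\tilde k$.

The terms of any member of $\tilde k$, divided by that member, form a model. All these terms together are the terms of $(\sum v_i)^m$ split in constant proportions, so their relative entropy is $mH$. Thus (5) gives $mH=D[\tilde k]+\sum_y\tilde k_yD_y$ with $D_y\in\mathcal C$. By Lemma 4.1,
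$$2mH-D[\tilde k]\in\mathcal C.$$
Also by (5), $D[\tilde k]=D[(q,1-q)]+qD[k]$. For $0<c<\min_Kq$, applying (6) to $q-c$ gives
$$H+D[\tilde k]-cD[k]\in\mathcal C.$$
Adding, we find $(2m+1)H-cD[k]\in\mathcal C$. ∎

Let $J$ be the Jacobian matrix of $(F_0,\dots,F_e)$. On $K$ we have $\det(tI+J^TJ)=t^d\rho(t)$, where the coefficients of $\rho$ are polynomials in $v$ and $\rho(0)>0$. The orthogonal projection on the tangent space of $V$ is $\Pi=\rho(-J^TJ)/\rho(0)$. Thus $\Pi$ has entries in $R$, and $I-\Pi=J^TB$ for a matrix $B$ over $R$.

For $E$ as in (4), put
$$\operatorname{gr}E=\Pi\Big(r+\sum_ja_j\nabla u_j/u_j\Big)\in R^n.$$
On $\Lambda$ this is minus the gradient of $E(\lambda,\cdot)$ at $\lambda$, so it depends only on $E$. Let $\mathcal D$ be the kernel of $\operatorname{gr}$. It contains every nonnegative member of $\mathcal E$, and in particular $\mathcal C$. The map $\pi E=E-\langle\operatorname{gr}E\rangle$ is an $R$-linear projection of $\mathcal E$ on $\mathcal D$.

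The first assertion of the next lemma is akin to Cathelineau's relation between entropy and differential forms [7].

LEMMA 4.3. *$\mathcal D=\mathcal C-\mathcal C$. For every $E\in\mathcal D$ there is a $C$ with $CH\pm E\in\mathcal C$. If $a\in R_+$, $D\in\mathcal C$ and $\varepsilon>0$, then $aD+\varepsilon H\in\mathcal C$.*

PROOF. In the last assertion we may assume $a<1$. Lemma 4.1 gives $aD+\varepsilon' D[(a,1-a)]\in\mathcal C$ for every $\varepsilon'>0$, and Lemma 4.2 then proves the assertion. It follows that $\mathcal C-\mathcal C$ is an $R$-module.

Let $q$ have nonnegative coefficients and be positive on $K$. The model formed by its terms divided by $q$ shows that
$$\langle\nabla q/q\rangle-L(q)\in\mathcal C.\tag{7}$$
Every $u\in R_+$ is a quotient of two such polynomials. So every $E\in\mathcal D$ is congruent modulo $\mathcal C-\mathcal C$ to some $\langle r\rangle$. Then $\Pi r=0$, so $r=J^TBr$ is a combination of the $\nabla F_l$ with coefficients in $R$.

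Now $\langle\nabla F_0\rangle=H$. If $l\ge1$ and $F_l$ has degree $m$, then for small $c>0$ the polynomial $q=(\sum v_i)^m+cF_l$ has positive coefficients and equals 1 on $K$. By (7), $mH+c\langle\nabla F_l\rangle\in\mathcal C$. This proves the first assertion, and Lemma 4.2 gives the second. ∎

Let $\mathcal S$ be the set of linear functionals $\varphi$ on $\mathcal D$ which are nonnegative on $\mathcal C$ and satisfy $\varphi(H)=1$. It is convex. By Lemma 4.3 it is compact in the topology of pointwise convergence.

LEMMA 4.4. *If $\varphi$ is an extreme point of $\mathcal S$, there is a $z\in K$ such that $\varphi(aE)=a(z)\varphi(E)$ for all $a\in R$ and $E\in\mathcal D$.*

PROOF. Let $0<a<1$ on $K$. The functionals $\varphi(a\,\cdot)$ and $\varphi((1-a)\,\cdot)$ have sum $\varphi$, and they are nonnegative on $\mathcal C$ by Lemma 4.3. By the same lemma, such a functional is zero if it vanishes at $H$. Extremality therefore gives $\varphi(aE)=\chi(a)\varphi(E)$, where $\chi(a)=\varphi(aH)$. By linearity this holds for all $a\in R$.

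So $\chi$ is a homomorphism of real algebras and is nonnegative on $R_+$. The point $z$ with $z_i=\chi(v_i)$ has nonnegative coordinates and satisfies every $F_l=0$. Hence $z\in K$, and $\chi$ is evaluation at $z$. ∎

Fix such a pair $\varphi,z$, and extend $\varphi$ to $\mathcal E$ as $\varphi\circ\pi$. The identity of Lemma 4.4 persists. For $u\in R_+$ put $\Phi(u)=\varphi(L(u))$. Then $\Phi(uu')=\Phi(u)+\Phi(u')$, and $\Phi$ vanishes on constants. If atoms $f_x$ have sum $u\in R_+$, then $\sum f_xL(f_x)-uL(u)=uD[(f_x/u)]$. Hence
$$\sum_x\varphi\big(f_xL(f_x)\big)\ \ge\ u(z)\Phi(u).\tag{8}$$

Say that a function $g$, smooth near $K$, has a *proper minimum* at $z$ if $g(z)=0$, $g>0$ on $K\setminus\{z\}$, and $z$ is a critical point of $g|_V$ with positive definite Hessian.

LEMMA 4.5. *Let $u_j\in R_+$ and $c_j\in\mathbb R$. If $g=\sum c_j\log(u_j(z)/u_j)$ has a proper minimum at $z$, then $\sum c_j\Phi(u_j)\ge0$.*

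PROOF. *Step 1: the derivative of $\Phi$.* The function $\Psi(u)=u(z)\Phi(u)$ is positively homogeneous, and by (8) it is subadditive. So it is convex on $R_+$. Therefore, for $t\in R$, the limit
$$-\nu(t)=\lim_{s\downarrow0}\Psi(1+st)/s=\lim_{s\downarrow0}\Phi(1+st)/s$$
exists, is finite, and is sublinear in $t$. Moreover
$$\Phi(1+st)+\Phi(1-st)=\Phi(1-s^2t^2)=O(s^2).$$
So $\nu$ is odd, and hence linear.

Since $\Phi(u+st)-\Phi(u)=\Phi(1+st/u)$, the derivative of $\Phi$ at $u$ in the direction $t$ is $-\nu(t/u)$. A convex function with partial derivatives throughout an open convex subset of Euclidean space is continuously differentiable ([19], Theorems 25.2 and 25.5). Applying this to $\Psi$, we see that for each $t$ the map $u\mapsto\nu(t/u)$ is continuous on the part of $R_+$ in any finite-dimensional subspace of $R$.

*Step 2: $\nu(ht^2)\ge0$ if $h\in R_+$ and $t(z)=0$.* Here $\Phi(1+st)=\Psi(1+st)$ is convex in $s$. Comparing its derivatives at 0 and at a small $s>0$ gives
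$$0\le\nu(t)-\nu\big(t/(1+st)\big)=s\,\nu\big(t^2/(1+st)\big).$$
Dividing by $s$ and letting $s\to0$, we get $\nu(t^2)\ge0$.

Put $w=1/h$ and $f(s)=\nu(t^2/(w+s))$ for $s\ge0$. The difference quotients of $f$ are $-\nu\big(t^2/((w+s)(w+s'))\big)$. By the continuity in Step 1, $f'(s)=-\nu\big((t/(w+s))^2\big)\le0$. Also $sf(s)\to\nu(t^2)$ as $s\to\infty$, so $f(s)\to0$. Hence $\nu(ht^2)=f(0)\ge0$.

*Step 3: $\nu(q)\ge0$ if $q\in R$ has a proper minimum at $z$.* Write $q=q_1/q_2$ with $q_2>0$ on $K$. Add to $q_1$ a linear combination of the $F_l$ so that its gradient in $\mathbb R^n$ vanishes at $z$. Then add a large multiple of $\sum F_l^2$ so that its Hessian in $\mathbb R^n$ is positive definite at $z$. Neither change affects $q_1$ on $K$.

With $t=v-z$ we now have $q_1=t^TA_0t$, where $A_0$ is a symmetric polynomial matrix and $A_0(z)$ is positive definite. For large $C$ the matrix
$$A=\frac{A_0+Cq_1I}{q_2\,(1+C|t|^2)}$$
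is positive definite throughout $K$, and $q=t^TAt$.

Choose $\eta>0$ with $A>2n\eta I$ on $K$. Approximating $(A-2n\eta I)^{1/2}$ by a polynomial matrix $Y$, we obtain $A=Y^TY+Z$, with $Z$ symmetric and $|Z_{ij}-2n\eta\,\delta_{ij}|<\eta$ on $K$. Then
$$q=|Yt|^2+\sum_i\big(Z_{ii}-(n-1)\eta\big)t_i^2+\tfrac12\sum_{i<j}\sum_\pm(\eta\pm Z_{ij})(t_i\pm t_j)^2.$$
Step 2 applies to every square in this sum.

*Step 4: logarithms.* Scale the $u_j$ so that $u_j=1+t_j$ with $t_j(z)=0$. We have
$$g=-\sum_jc_j\int_0^1\frac{t_j}{1+st_j}\,ds,\qquad\sum_jc_j\Phi(u_j)=-\sum_jc_j\int_0^1\nu\Big(\frac{t_j}{1+st_j}\Big)ds,$$
the second formula by Step 1. Let $g_m\in R$ be obtained by replacing the integrals in the first formula by Riemann sums of mesh $1/m$. Then $\nu(g_m)\to\sum c_j\Phi(u_j)$. Also $g_m\to g$ in $C^2$ near $K$, and $g_m$ has the same value and differential as $g$ at $z$. So $g_m$ has a proper minimum at $z$ for large $m$, and Step 3 finishes the proof. ∎

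PROOF OF THEOREM 4.1. Since $v_i\in R_+$ for $i>b$, we may write
$$D=\sum_{i\le b}r_iv_iL(v_i)+\sum_ja_jL(u_j).$$
Fix $\lambda\in\Lambda$ and let $\mu$ tend to a point where only $v_i$ vanishes, as (a) permits. Then
$$0\le D-\varepsilon H=(r_i(\lambda)-\varepsilon)\lambda_i\log(1/\mu_i)+O(1).$$
So $r_i\ge\varepsilon$ on $K$ for $i\le b$.

Let $\varphi$ be an extreme point of $\mathcal S$, with associated point $z$. For $\delta>0$, apply (8) to the two atoms $v_i$ and $\delta$. This gives
$$\varphi(D)\ \ge\ \sum_{i\le b}r_i(z)(z_i+\delta)\Phi(v_i+\delta)+\sum_ja_j(z)\Phi(u_j).\tag{9}$$
The function which corresponds to the right side in Lemma 4.5 is
$$g_\delta(\mu)=\sum_{i\le b}r_i(z)\,\kappa(z_i+\delta,\mu_i+\delta)+h(\mu),$$
where
$$h(\mu)=\sum_{i\le b}r_i(z)(z_i-\mu_i)+\sum_ja_j(z)\log\frac{u_j(z)}{u_j(\mu)}.$$
We show that $g_\delta$ has a proper minimum at $z$ for small $\delta$. It vanishes at $z$. Since $\operatorname{gr}D=0$, the point $z$ is critical for $h|_V$ and for $g_\delta|_V$.

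As $\delta\downarrow0$, $g_\delta$ increases to a continuous function $g_0:K\to(-\infty,\infty]$. For $\mu\in\Lambda$ we have $g_0(\mu)=\lim_{\lambda\to z}D(\lambda,\mu)$. Pinsker's inequality $H\ge\frac12|\lambda-\mu|^2$ therefore gives
$$g_0(\mu)\ge\tfrac12\varepsilon|\mu-z|^2\quad\text{on }K.\tag{10}$$

The Hessian of $g_\delta|_V$ at $z$, evaluated on a unit tangent vector $w$, is
$$\sum_{i\le b}\frac{r_i(z)w_i^2}{z_i+\delta}+\operatorname{Hess}(h|_V)(w).$$
This also increases as $\delta\downarrow0$. If $w_i\ne0$ for some $i$ with $z_i=0$, the limit is $+\infty$. Otherwise $w$ is tangent to the submanifold in (b). Near $z$ that submanifold lies in $K$ and $g_0$ is smooth on it, so (10) shows that the limit is at least $\varepsilon$. By compactness of the unit sphere, the Hessian is positive definite for all $\delta$ up to some $\delta_1>0$.

Hence $g_\delta\ge g_{\delta_1}>0$ on a fixed punctured neighborhood of $z$ in $K$ whenever $\delta\le\delta_1$. On the rest of $K$, monotonicity, compactness and (10) give $g_\delta>0$ for small $\delta$. So $g_\delta$ has a proper minimum at $z$, and (9) and Lemma 4.5 give $\varphi(D)\ge0$.

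By the Krein–Milman theorem, $\varphi(D)\ge0$ for all $\varphi\in\mathcal S$. The same argument applies to $D-\frac12\varepsilon H$, so in fact $\varphi(D)\ge\varepsilon/2$ on $\mathcal S$.

Finally put $\sigma(E)=\inf\{c:cH-E\in\mathcal C\}$ for $E\in\mathcal D$. This is sublinear. It is finite by Lemma 4.3 and because members of $\mathcal C$ are nonnegative. The Hahn–Banach theorem gives a linear $\varphi\le\sigma$ with $\varphi(-D)=\sigma(-D)$. Since $\sigma\le0$ on $-\mathcal C$ and $\sigma(\pm H)\le\pm1$, this $\varphi$ lies in $\mathcal S$. Thus $\sigma(-D)<0$. So $D-cH\in\mathcal C$ for some $c>0$, and $D\in\mathcal C$. ∎

**5. The characterization on a general domain.** We use the theorem of Artin and Mazur ([4], Theorem 8.4.4). Given finitely many Nash functions on a connected Nash manifold $M$, it provides a Nash diffeomorphism of $M$ onto an open subset of a nonsingular irreducible real algebraic set, under which the given functions become polynomials.

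PROOF OF THEOREM 2.1. Clearly (iii) implies (i). By Theorem 3.1, (i) implies (ii), with the $k_x$ as the $u_j$. Now assume (ii).

*Separation of variables.* Modulo constants, the functions $G(\lambda,\cdot)$ in (2) span a finite-dimensional space. Choose a basis $\theta_l=-G(\lambda_l,\cdot)$. Since $G$ vanishes on the diagonal,
$$G(\lambda,\mu)=\sum_la_l(\lambda)\big(\theta_l(\lambda)-\theta_l(\mu)\big).\tag{11}$$
The vector fields $\nabla\theta_l$ are linearly independent. Each $a_l$ is therefore a linear combination of components of $\nabla_\mu G(\cdot,\mu)$ at finitely many points $\mu$, and so extends to a Nash function on $M$.

Apply the Artin–Mazur theorem to the coordinates of $\mathbb R^N$, the $v_i$, $r_i$ and $a_l$, and the components of the $\nabla\theta_l$. Then $M$ is open in a nonsingular irreducible algebraic set $W$, and each $d\theta_l$ is a polynomial 1-form on $W$.

*Regularity of the logarithms.* Fix $\theta=\theta_l$. By (ii), $d\theta=\sum\gamma_j\,dw_j/w_j$, with $\gamma_j$ real and the $w_j$ in a finite extension of the function field $\mathbb R(W)$. As in the proof of Liouville's theorem [20], take the trace to $\mathbb R(W)$. This replaces each $w_j$ by its norm and divides $\gamma_j$ by the degree of the extension. So we may assume $w_j\in\mathbb R(W)$. Passing to a basis of the additive group generated by the $\gamma_j$, we may also assume that the $\gamma_j$ are linearly independent over $\mathbb Q$.

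The local ring of $W$ at a point $z$ is regular, hence factorial. Let $f$ be a prime element of it, and let $n_j$ be the exponent of $f$ in $w_j$. Since $d\theta$ is regular, $(\sum\gamma_jn_j)\,df/f$ has no pole along $f$. In local parameters at $z$, some partial derivative of $f$ vanishes to lower order than $f$, and so is not divisible by $f$. Hence $\sum\gamma_jn_j=0$, and every $n_j$ is zero.

The $w_j$ are thus regular and nonzero at every point of $W$. Replacing them by their squares makes them positive. Since $\Lambda$ is connected, each $\theta_l$ is, up to a constant, a linear combination of logarithms of positive regular functions on $W$.

*Standard position.* Let $y_j$ be the coordinates of the space containing $W$, and choose $B>\max_K|y_j|$ for all $j$. The set
$$K'=\{y\in W\setminus M:\ \text{all }v_i\ge0,\ \text{all }|y_j|\le B\}$$
is compact and disjoint from $K$. Choose a polynomial $h$ which is positive on $K$ and negative on $K'$. Adjoin to $v_1,\dots,v_b$ the functions $B\pm y_j$ and $h$. Then adjoin $T$ minus the sum of all the functions listed, where the constant $T$ is large enough to make this positive on $K$.

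Divided by $T$, these functions map $W$ isomorphically onto a nonsingular algebraic set $V$ in the hyperplane $F_0=0$. They map $K$ onto $V\cap\Sigma$. Generators of the ideal of $V$ can be made homogeneous modulo $F_0$, so the domain is now in standard position.

By (2) and (11), $D\in\mathcal E$. Also $H=\sum_{i\le n}\kappa(v_i(\lambda),v_i(\mu))$. The adjoined coordinates are smooth on $M$ and positive on $K$, so their terms are bounded by a multiple of the original $|\lambda-\mu|^2$. Thus (3) gives $D\ge\varepsilon'H$ for some $\varepsilon'>0$, and Theorem 4.1 gives (iii). ∎

**6. Applications.** *The extended Baum–Welch transformation.* Let $K$ be a product of probability simplices of positive dimension, with coordinates $\lambda_{ij}$ satisfying $\sum_j\lambda_{ij}=1$, and let $\Lambda$ be its interior. For a real constant $C$ put
$$a^C_{ij}(\lambda)=\lambda_{ij}\Big(C+\frac{\partial\log P}{\partial\lambda_{ij}}\Big),\qquad S_C(\lambda,\mu)=\sum a^C_{ij}(\lambda)\log\mu_{ij}.$$
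When these weights are positive, the maximizer is $\mathcal T(\lambda)_{ij}=a^C_{ij}/\sum_la^C_{il}$. Up to the normalization of the constant, this is the transformation proposed in [10] for rational $P$.

COROLLARY 6.1. *Let $P$ be a quotient of two polynomials, both positive on $K$. There is a finite $C^*$ such that $(P,S_C)$ satisfies (1) exactly when $C\ge C^*$. For every $C>C^*$ the scheme is finite-state. More precisely, there is a finite sum*
$$F(\lambda,w)=\sum_xc_x\lambda^{\alpha_x}w^{\beta_x},\qquad c_x>0,$$
*with nonnegative integer exponents $\alpha_x$ and integer exponents $\beta_x$, such that $P(\lambda)=\min_{w>0}F(\lambda,w)$ on $\Lambda$. At a minimizing $w$, we have $\lambda_{ij}\,\partial F/\partial\lambda_{ij}=P(\lambda)a^C_{ij}(\lambda)$.*

Thus $\mathcal T$ is an ordinary Baum–Eagon step for a polynomial with positive coefficients, once the extra variables have been set by a convex minimization in $\log w$.

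PROOF. The difference of the two sides of (1) is
$$D_C=\sum\Big(C+\frac{\partial\log P}{\partial\lambda_{ij}}\Big)\kappa(\lambda_{ij},\mu_{ij})+\Big[\log\frac{P(\mu)}{P(\lambda)}-\nabla\log P(\lambda)\cdot(\mu-\lambda)\Big].$$
Put $H_1=\sum\kappa(\lambda_{ij},\mu_{ij})$. By Pinsker's inequality the bracket is $O(H_1)$. Hence $C^*=\sup_{\lambda\ne\mu}(-D_0/H_1)$ is finite, and $D_C=D_0+CH_1$ is nonnegative exactly when $C\ge C^*$.

Dividing the coordinates by the number of simplices puts $K$ in standard position. For $C>C^*$, Theorem 4.1 gives $p(x,\lambda)=\lambda^{\alpha_x}u_x(\lambda)$ with $u_x\in R_+$. Factor $u_x=c_x\prod_lw_l^{\beta_{xl}}$, where the $w_l$ are pairwise nonproportional irreducible polynomials on the affine hull of $K$, positive on $K$. By unique factorization, the functions $\log\mu_{ij}$ and $\log w_l(\mu)$ are linearly independent modulo constants. Comparing their coefficients in $Q/P$ and in $S_C$ gives
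$$\sum_xp(x,\lambda)\alpha_x=P(\lambda)a^C(\lambda),\qquad\sum_xp(x,\lambda)\beta_x=0.$$
The second equation says that $(w_l(\lambda))$ is a critical point of $F(\lambda,\cdot)$, which is convex in $\log w$. The first is the last assertion. ∎

Rationality cannot be replaced by analyticity. For $P=\exp\lambda_{11}$ and large $C$, the scheme $(P,S_C)$ is strict and algebraic, but by Corollary 3.1 it is not finite-state.

*Geometric programming.* The minimum in Corollary 6.1 reflects an elementary general fact, related to the duality theory of geometric programming [9].

PROPOSITION 6.1. *Let $\Lambda$ be any set, and suppose that a finite-state scheme has $S(\lambda,\mu)=a(\lambda)\cdot\theta(\mu)$, where $\theta(\Lambda)\subset\mathbb R^m$ lies in no affine hyperplane. Then there is a finite sum*
$$F(\theta,\phi)=\sum_xc_x\exp(\alpha_x\cdot\theta+\beta_x\cdot\phi),\qquad c_x>0,\tag{12}$$
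*which for every $\theta\in\mathbb R^m$ has a unique minimizer in $\phi$, depending analytically on $\theta$. At $\theta=\theta(\lambda)$ and the corresponding minimizer, $F=P(\lambda)$ and $\nabla_\theta F=P(\lambda)a(\lambda)$.*

PROOF. Choose $\mu_0,\dots,\mu_m$ with the $\theta(\mu_j)$ affinely independent. Define $c_x$ and $\alpha_x$ by requiring that
$$\phi_x(\mu)=\log p(x,\mu)-\log c_x-\alpha_x\cdot\theta(\mu)$$
vanish at these points. For fixed $\lambda$, the sum $\sum k_x(\lambda)\phi_x(\mu)$ is an affine function of $\theta(\mu)$ with slope $a(\lambda)-\sum k_x(\lambda)\alpha_x$. It vanishes at the $\mu_j$, hence identically. So $a=\sum k_x\alpha_x$, and $\phi(\mu)$ lies in the subspace $B\subset\mathbb R^X$ orthogonal to all the $k(\lambda)$.

Let $\phi$ range over $B$, with $\beta_x\cdot\phi=\phi_x$. The Hessian of $F$ in $\phi$ is positive definite. Every nonzero vector of $B$ has a positive coordinate, so $F\to\infty$ as $\phi\to\infty$. Thus the minimizer exists, is unique, and is analytic in $\theta$. At $\theta(\lambda)$ it equals $\phi(\lambda)$, because $p(\cdot,\lambda)$ is orthogonal to $B$. ∎

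COROLLARY 6.2. *Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a compact convex body whose boundary has positive Gaussian curvature and is mapped by coordinatewise exponentiation onto a Nash manifold $M$. Then there is an $F$ of the form (12) such that*
$$\Omega=\{\theta:F(\theta,\phi)\le1\text{ for some }\phi\}.$$

PROOF. On $\Lambda=M$ take $P=1$, $\theta=\log\lambda$ and $a_i=\lambda_in_i(\lambda)$, where $n$ is the outer unit normal of $M$. Then $a$ is Nash, and $a(\lambda)$ is an outer normal to $\Omega$ at $\theta(\lambda)$. The gap $a(\lambda)\cdot(\theta(\lambda)-\theta(\mu))$ is algebraic and satisfies (ii). It is strict by the curvature assumption.

Theorem 2.1 and Proposition 6.1 give a convex $F$ which, over each boundary point of $\Omega$, has a point with value 1 and gradient $(a,0)$. The set on the right is therefore convex, contains $\partial\Omega$, and lies in every supporting half-space of $\Omega$. ∎

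This is a counterpart, for geometric programming, of the theorems of Helton and Nie [13] and of Scheiderer [21] on semidefinite and second-order cone representations of positively curved semialgebraic bodies.

*Limits of the result.* Strictness cannot be omitted from Theorem 2.1, nor can the boundary terms be removed from (3). On $K=[\frac14,\frac34]$ take
$$P(\lambda)=\frac1{1-\lambda},\qquad S(\lambda,\mu)=\frac{\lambda}{1-\lambda}\log\mu.$$
The gap is the relative entropy of the geometric distributions. It is algebraic, satisfies (ii), and is at least a positive multiple of $|\lambda-\mu|^2$. If the scheme were finite-state, Proposition 6.1 would extend $1/(1-e^\theta)$ to an analytic function on the whole real line, which is impossible.

We have not classified the schemes which are not strict, such as the case $C=C^*$ of Corollary 6.1. The proof of Theorem 4.1 is also an existence proof, and gives no bound on the number of hidden states.
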